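\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\xiv}{\boldsymbol{\xi}}
\newcommand{\lv}{\boldsymbol{\ell}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
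\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf A Sharp Lasso Threshold for Incoherent, Efficient\\ Supersaturated Designs with Known Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Positively correlated supersaturated designs are recommended for a lasso analysis when the effect directions are known. We ask how many runs this knowledge can save. With $k$ active factors placed at random among $p=n^{1+o(1)}$, a random design needs $n\approx 2k\log n$ runs for sign recovery. We find the best possible constant over designs that, apart from a common nonnegative correlation, are asymptotically $\mathrm{E}(s^2)$-efficient and incoherent. Incoherence means correlations $o((\log n)^{-1/2})$, spectral norm $O(p/n)$, and good conditioning of most $k$-factor models. If $p/(n\log n)\to r\in(0,\infty]$, the constant is an explicit function $\kappa(r)$ that equals $r$ for $r\le1$ and increases to $2$. For finite $r$ it is attained by a design built from an elliptic quadric, which has two levels when $p/n$ is asymptotic to a power of two. Without the efficiency assumption, our lower bound is still sharp for $0<r\le2/3$ and $r=\infty$, and is within a factor $3/2$ in between. In particular, known signs save an incoherent design nothing, to leading order, once $p\gg n\log n$.
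\end{abstract}

\noindent{\it Keywords:} Elliptic quadric; Irrepresentable condition; Large deviations; Schur product theorem; $\mathrm{Var}(s+)$-criterion

\section{Introduction}

An experimenter who screens $p$ factors in $n<p$ runs often knows the direction in which each factor would move the response, without knowing which factors do. A supersaturated design (SSD) can be built to use this information. This paper measures the value of the information in runs.

We work with the main effects model $\y=\beta_0\one+\X\boldsymbol\beta+\boldsymbol e$, where $\boldsymbol e\sim N(\boldsymbol0,\I)$ and the support $\cA$ of $\boldsymbol\beta$ has size $k$. After relabeling levels, known signs may be taken to be positive. The analysis is the lasso on centered and scaled columns, and it succeeds if it returns exactly the signs of $\boldsymbol\beta$. Designs may have real levels unless they are called two-level. Limits are taken as $n\to\infty$, logarithms are natural, and $p=n^{1+o(1)}$ throughout.

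\subsection{Background and Open Problems}

\citet{weese} found by simulation that small positive column correlations improve screening when signs are known, and proposed the $\mathrm{Var}(s+)$-criterion. \citet{stallrich} replaced simulation by the lasso's exact sign recovery probability, averaged over supports. Among completely symmetric correlation matrices, they proved that some positive correlation improves on orthogonality for a wide range of tuning parameters. An SSD cannot have their ideal matrix $\Cm^*$, so their HILS algorithm shortlists designs by balance and by the distance $\|\Cm-\Cm^*\|_F$. This leaves open how the unavoidable deviations from $\Cm^*$ should be arranged.

The high-dimensional literature supplies a benchmark. Independent Gaussian designs have threshold $n\approx2k\log p$, whatever the signs \citep{wainwright,dossal}. For fixed designs with correlations at most a small multiple of $1/\log p$ and $\|\Cm\|=O(p/n)$, \citet{candesplan} showed that a large multiple of $k\log p$ runs suffices, assuming random signs. Neither result limits what a design tailored to known signs can do. For other estimators the gain can be very large: without noise, linear programming recovers a nonnegative $k$-sparse vector from $2k+1$ suitable measurements \citep{donohotanner}. Two problems arise for the lasso:
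\begin{enumerate}
\item How far below $2k\log p$ can the run size go when the signs are known?
\item Which feature of the correlation matrix produces the saving?
\end{enumerate}

\subsection{Contributions and Overview}

We answer both questions within the class of incoherent, efficient designs defined in Section~\ref{sec:class}, provided $r=p/(n\log n)$ has a positive or infinite limit. The threshold is $n\approx\kappa(r)k\log n$, with $\kappa$ given in \eqref{eq:kappa}. It is governed by the third moment of the correlations. A design saves runs by making most correlations slightly positive and a few much more negative, and positive semidefiniteness caps this skewness.

The main contribution is the lower bound. It concerns fixed designs and holds for every tuning parameter and effect size. There are no random signs to exploit, so it is derived from the randomness of the support. The matching construction uses a classical two-weight code \citep{calderbankkantor} with the parameters of a code of \citet{sidelnikov}. That code is known to be extremal in order of magnitude for one-sided bounds on inner products \citep{balla}. Our contribution there is the sharp lasso analysis.

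Section~\ref{sec:class} defines the criterion and the design classes. Section~\ref{sec:construct} gives the construction and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:examples} compares designs, and Section~\ref{sec:summary} lists what remains open. Proofs follow the references.

\section{Criterion and Design Classes}\label{sec:class}

Let $\V$ be the diagonal matrix of column variances of $\X$, let $\F$ be the centered and scaled design, and let $\Cm=n^{-1}\F^T\F$. Write $\cI$ for the complement of $\cA$, $\J$ for the matrix of ones, and $\|\cdot\|$ for the Euclidean or spectral norm. For positive effects, sign recovery at tuning parameter $\lambda$ is the intersection of two events \citep[Section~2]{stallrich}:
\begin{align*}
S_\lambda&=\{\boldsymbol g_1<\sqrt n\,\V_\cA^{1/2}\boldsymbol\beta_\cA\},&
\boldsymbol g_1&\sim N(\lambda\sqrt n\,\Cm_\cA^{-1}\one,\ \Cm_\cA^{-1}),\\
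I_\lambda&=\{|\boldsymbol g_2|\le\lambda\sqrt n\,\one\},&
\boldsymbol g_2&\sim N(\lambda\sqrt n\,\Cm_{\cI\cA}\Cm_\cA^{-1}\one,\ \Cm_\cI-\Cm_{\cI\cA}\Cm_\cA^{-1}\Cm_{\cA\cI}).
\end{align*}
Their criterion $\Phi_\lambda(\X\,|\,k,\beta)$ is $P(S_\lambda\cap I_\lambda)$ when $\cA$ is a uniform $k$-subset and $\boldsymbol\beta_\cA=\beta\one$.

We separate a common correlation from the rest of the design by writing
\begin{equation}\label{eq:decomp}
\Cm=c\J+(1-c)\D,\qquad 0\le c<1,
\end{equation}
where $\D$ is positive semidefinite with unit diagonal. The choice $c=0$ is always available, and $c$ may depend on $n$. For the target $\Cm^*=c\J+(1-c)\I$ we have $\Cm-\Cm^*=(1-c)(\D-\I)$. When $\D_\cA$ is invertible, define
\[
\al=\D_\cA^{-1}\one,\qquad t_j=t_j(\cA)=\D_{j\cA}\al\quad(j\in\cI),\qquad \K=\D_\cI-\D_{\cI\cA}\D_\cA^{-1}\D_{\cA\cI}.
\]

\begin{lemma}\label{lem:common}
Let $\gamma=(1-c)/(1-c+c\one^T\al)\in(0,1]$. Then
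\[
\Cm_\cA^{-1}\one=\frac{\gamma\al}{1-c},\qquad \Cm_{j\cA}\Cm_\cA^{-1}\one=1-\gamma(1-t_j),
\]
and the $(j,l)$ covariance of $\boldsymbol g_2$ is $(1-c)K_{jl}+c\gamma(1-t_j)(1-t_l)$.
\end{lemma}

The irrepresentable condition asks that $\Cm_{j\cA}\Cm_\cA^{-1}\one$ lie in $(-1,1)$. A common correlation can secure the lower limit, but the upper limit is $t_j<1$ for every $c$.

We call a sequence of designs \emph{incoherent} if it has a decomposition \eqref{eq:decomp} such that, for a constant $M\ge1$,
\begin{itemize}
\item[(I1)] $\|\D\|\le Mp/n$;
\item[(I2)] $\mu:=\max_{i\ne j}|D_{ij}|=o((\log n)^{-1/2})$;
\item[(I3)] the eigenvalues of $\D_\cA$ lie in $[1/M,M]$ for a proportion $1-o(1)$ of the supports of size $k$.
\end{itemize}
Since $\D$ has rank at most $n$, we have $\tr(\D^2)\ge p^2/n$ \citep{welch}. We call the sequence \emph{efficient} if the same decomposition has $\tr(\D^2)=(1+o(1))p^2/n$. For $p/n\to\infty$, this is asymptotic $\mathrm{E}(s^2)$-optimality of $\D$.

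Condition (I3) is in the spirit of the estimation capacity criterion of \citet{singh}. Near the benchmark run size it follows from bounds of the type used by \citet{candesplan}, with arbitrary constants.

\begin{lemma}\label{lem:cond}
If (I1) holds, $\mu=O(1/\log n)$ and $k=O(n/\log n)$, then $\|\D_\cA-\I\|\to0$ in probability.
\end{lemma}

To state the threshold, define on $[0,1]$ the increasing function
\[
w(v)=\frac{v+(1-v)\log(1-v)}{v^2}=\sum_{m\ge0}\frac{v^m}{(m+1)(m+2)},
\]
which has $w(0)=1/2$ and $w(1)=1$. For $r>0$ let
\begin{equation}\label{eq:kappa}
\kappa(r)=rv^*,\qquad\text{where } v^*w(v^*)=\min\{1,1/r\}.
\end{equation}
Thus $\kappa(r)=r$ for $r\le1$, while $\kappa(r)=1/w(v^*)$ increases to $\kappa(\infty)=2$ for $r\ge1$. From here on we write
\[
R=p/n,\qquad L=\log n,\qquad r=R/L,\qquad \eps=k/n.
\]

\section{A Construction from Elliptic Quadrics}\label{sec:construct}

Let $q$ be a prime power and $Q$ an elliptic quadratic form on $\mathbb F_q^4$, with polar form $\langle\cdot,\cdot\rangle$. It has $n_0=(q^2+1)(q-1)$ nonzero zeros. Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. Let $\X_0$ have a row for each nonzero zero $y$, a column for each $x\in\mathbb F_q^4$, and entries $\chi(\langle x,y\rangle)$. These entries are $\pm1$ when $q$ is even. Let $\D_0=n_0^{-1}\X_0^*\X_0$. Call distinct $x,x'$ \emph{neighbors} if $Q(x-x')=0$, and let $\mathbf W$ be the adjacency matrix of this relation.

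\begin{lemma}\label{lem:quadric}
We have
\[
\D_0=\frac{q^2}{q^2+1}\I+\frac{1}{q^2+1}\J-\frac{q^2}{n_0}\mathbf W,\qquad \D_0\one=\boldsymbol0,\qquad \D_0^2=\frac{q^4}{n_0}\D_0,
\]
and $\D_0$ has rank $n_0$. The neighbors of any point induce a graph of degree $q-2$.
\end{lemma}

Each factor therefore has about $q^3$ correlations near $-1/q$ and about $q^4$ near $1/q^2$. Let $\D$ be block diagonal, with $\lfloor p/q^4\rfloor$ copies of $\D_0$ and an identity block for the remaining factors. Suppose $R\asymp L$. We realize $\D$ in two ways, both with $\V=\I$, and call the result a \emph{quadric design}.

\emph{Real levels.} Let $q$ be the least prime with $q\ge R+1$, so $q\sim R$, and let $c=n^{-2/3}$. For large $n$ the matrix \eqref{eq:decomp} has rank at most $p/q+q^4+1\le n-1$. It is therefore the correlation matrix of an $n$-run design.

\emph{Two levels.} Suppose $R\sim q$ with $q$ a power of two. Paley's construction gives a normalized Hadamard matrix whose order exceeds $p/q^4+q^4$ and is asymptotic to $p/q^4$. Give each copy of $\D_0$ its own nonconstant column $\boldsymbol h$ of this matrix and use the columns of $\boldsymbol h\otimes\X_0$, as in the group-orthogonal designs of \citet{jones}. Give each remaining factor its own $\boldsymbol h$ and the column $\boldsymbol h\otimes\one_{n_0}$. Finally, add $\lceil p^{1/3}\rceil$ runs with every factor at $+1$, and as many with every factor at $-1$. The design is balanced, has $(1+o(1))n$ runs, and satisfies \eqref{eq:decomp} with $c\asymp p^{1/3}/n$.

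In these designs every $t_j$ is close to a plain sum of correlations.

\begin{lemma}\label{lem:linear}
Suppose $R\asymp L$ and $k\asymp n/L$. For a quadric design put $\ell_j=\sum_{i\in\cA\setminus\{j\}}D_{ij}$. With probability tending to one, uniformly over all $p$ factors,
\[
\sum_{i\in\cA\setminus\{j\}}D_{ij}\alpha_i=\ell_j+o(1)\qquad\text{and}\qquad \ell_j=O(1).
\]
\end{lemma}

The sum $\ell_j$ is large when $j$ has unusually few active neighbors. This is a Poisson lower tail, which is lighter than the Gaussian tail with the same variance.

\begin{theorem}\label{thm:upper}
Let $p=n^{1+o(1)}$, $r\to r_0\in(0,\infty]$ and $n/(k\log n)\to\kappa_1$, where $\kappa(r_0)<\kappa_1<\infty$. There are incoherent, efficient designs $\X$, tuning parameters $\lambda$ and a constant $C$ such that
\[
\Phi_\lambda(\X\,|\,k,\beta)\to1\qquad\text{uniformly over }\beta\ge C\sqrt{\log n/n}.
\]
For $r_0<\infty$ the real-level quadric design has this property. So does the two-level one, with $(1+o(1))n$ runs, when $p/n$ is asymptotic to a power of two. For $r_0=\infty$ a typical design with independent random $\pm1$ entries has it.
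\end{theorem}

\section{Lower Bounds on the Run Size}\label{sec:lower}

Define
\[
\kappa_0(r)=\min\{r,\tfrac23\}\quad(r\le1),\qquad \kappa_0(r)=2-\frac{4}{3r}\quad(r\ge1).
\]

\begin{theorem}\label{thm:lower}
Consider incoherent designs with $p=n^{1+o(1)}$, $p/n\to\infty$ and $k=o(n)$. Fix $\delta\in(0,1)$ and suppose that one of the following holds:
\begin{itemize}
\item[(a)] the designs are efficient and $n\le(1-\delta)\,\kappa(r)\,k\log n$;
\item[(b)] $n\le(1-\delta)\,\kappa_0(r)\,k\log n$;
\item[(c)] $\mu=o(1/\log n)$ and $n\le(1-\delta)\,2k\log n$.
\end{itemize}
Then $\sup_{\lambda,\beta>0}\Phi_\lambda(\X\,|\,k,\beta)\to0$.
\end{theorem}

\textbf{Remark 1} Part (a) matches Theorem~\ref{thm:upper}. Part (b) matches it for $r_0\le2/3$, where the threshold is $k\approx n^2/p$, and for $r_0=\infty$. Moreover $\kappa_0\ge\frac23\kappa$ everywhere. This is clear for $r\le1$. For $r\ge1$, with $w=w(v^*)\in[\frac12,1]$, we have $\kappa_0/\kappa=2w-\frac43v^*w^2\ge2w-\frac43w^2\ge\frac23$.

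\textbf{Remark 2} Part (c) applies for every $c$. An incoherent design whose correlations are uniformly this close to a completely symmetric target gains nothing to leading order. This does not conflict with the improvement proved by \citet{stallrich}, which concerns a fixed number of factors.

\medskip
To prove the theorem, we alter the activation probabilities so that a chosen inactive factor $j$ gets $t_j>1$. If the relative entropy of the alteration is below $\log n$ for a positive fraction of the factors, then an ordinary support already contains such violations. The next result makes this precise. Define $\rho\sim k/p$ by
\begin{equation}\label{eq:rho}
p(1-e^{-\rho})=k-(kn)^{1/4}.
\end{equation}

\begin{proposition}\label{prop:tilt}
Consider incoherent designs with $p=n^{1+o(1)}$, $R\to\infty$ and $1/(2L)\le\eps=o(1)$. Fix $\eta>0$. Let $\cJ$ be a set of at least $\eta p$ factors, and let $\Del=(\Delta_{ij})_{i\le p,\,j\in\cJ}$ satisfy $\Delta_{ij}>-\rho$, $\|\Del\|=n^{o(1)}$ and, for each $j\in\cJ$,
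\begin{equation}\label{eq:tilt}
\sum_i\Delta_{ij}D_{ij}\ge1+\eta,\qquad
\sum_i\Big[(\rho+\Delta_{ij})\log\Big(1+\frac{\Delta_{ij}}{\rho}\Big)-\Delta_{ij}\Big]\le(1-\eta)L.
\end{equation}
Suppose $|\Delta_{ij}|\le B_{ij}$, where $(B_{ij})$ is a nonnegative symmetric $p\times p$ matrix with zero diagonal, and that either
\begin{itemize}
\item[(T1)] $B_{ij}=O(\min\{\rho,|D_{ij}|/R\})$; or
\item[(T2)] all $\Delta_{ij}\ge0$, $B_{ij}=O(D_{ij}^2/(R\eps))$, and $\max_j\sum_iB_{ij}|D_{ij}|=O(1)$.
\end{itemize}
Then $\sup_{\lambda,\beta>0}\Phi_\lambda(\X\,|\,k,\beta)\to0$.
\end{proposition}

Such alterations exist because of two classical inequalities:
\begin{equation}\label{eq:moments}
\sum_{i,j}D_{ij}^2\ge pR,\qquad \sum_{i,j}D_{ij}^3\ge0.
\end{equation}
The first is Welch's bound. The second follows from the Schur product theorem and also holds for every principal submatrix. They are linked to relative entropy by
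\[
\psi(y)=\frac{e^y-1-y}{y^2}=\int_0^1(1-s)e^{sy}\,ds,
\]
which is positive, increasing and convex. Differentiation gives
\begin{equation}\label{eq:legendre}
\sup_{t>0}\{t-t^2\psi(-tv)\}=\begin{cases}w(v),&0\le v\le1,\\ \infty,&v>1,\end{cases}
\end{equation}
with maximizer $t=-v^{-1}\log(1-v)$ when $0<v<1$. In the following lemma, $a$ and $-b$ stand for the scaled second and third moments of one column of $\D$.

\begin{lemma}\label{lem:calc}
Let $a,t,\nu>0$ and $b\in\mathbb R$ satisfy $at^2\psi(-tb/a)\le t-\nu$. Then
\begin{itemize}
\item[(i)] $\nu a\le\frac12+\frac23\nu^2b$;
\item[(ii)] either $b\ge a^2$, or $b<a^2$ and $\nu a\le w(b^+/a^2)$, where $b^+=\max\{b,0\}$.
\end{itemize}
\end{lemma}

\section{Examples}\label{sec:examples}

The table gives the constants, rounded to two decimals. At $p=n\log n$, the best incoherent, efficient design detects twice as many active factors as a random design. At $p=10n\log n$ its advantage is about $7\%$.
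\begin{center}
\begin{tabular}{c|ccccccc}
$r$ & $1/4$ & $1/2$ & $1$ & $2$ & $4$ & $10$ & $\infty$\\ \hline
$\kappa(r)$ & 0.25 & 0.50 & 1.00 & 1.43 & 1.69 & 1.87 & 2\\
$\kappa_0(r)$ & 0.25 & 0.50 & 0.67 & 1.33 & 1.67 & 1.87 & 2
\end{tabular}
\end{center}
Efficiency in terms of squared correlations does not reveal this advantage.

\begin{corollary}\label{cor:compare}
Let $r\to r_0\in(0,\infty)$, let $p/n$ be asymptotic to a power of two, and let $n/(k\log n)\to\kappa_1\in(\kappa(r_0),2)$. The two-level quadric design and a typical random two-level design of the same size both attain the minimum of $\|\Cm-\I\|_F$ up to a factor $1+o(1)$. For every fixed $\beta>0$, $\sup_\lambda\Phi_\lambda$ tends to $1$ for the first and to $0$ for the second.
\end{corollary}

\section{Summary}\label{sec:summary}

For incoherent SSDs with $p=n^{1+o(1)}$ and $p/n\to\infty$, we have shown the following.
\begin{enumerate}
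\item \textbf{The run size under known signs has a sharp threshold among efficient designs.} It is $\kappa(r)k\log n$ whenever $r$ has a positive or infinite limit.
\item \textbf{The leading-order value of known signs vanishes for $p\gg n\log n$.} This conclusion does not need efficiency.
\item \textbf{The saving comes from skewed correlations.} A common positive correlation handles the lower side of the irrepresentable condition. The third moment of the remaining correlations limits what can be gained on the upper side.
\end{enumerate}

The results are asymptotic and make no claim about experiments with a few dozen runs. We have not proved the lower bounds for arbitrary designs, and in particular they do not cover clusters of highly correlated factors. For $2/3<r<\infty$, an inefficient design might fall between $\kappa_0$ and $\kappa$. For $r\to0$ we prove only the lower bound. We also do not know whether two levels suffice to attain $\kappa(r)$ for every ratio $p/n$. Finally, Corollary~\ref{cor:compare} suggests trying $\sum_{i\ne j}D_{ij}^3$ as an additional heuristic in a search such as HILS.

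\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
All proofs are given in Section~\ref{sec:proofs}.

\begin{thebibliography}{99}

\bibitem[Balla(2023)]{balla} Balla, I. (2023), ``Small codes,'' arXiv:2305.19047.

\bibitem[Bennett(1962)]{bennett} Bennett, G. (1962), ``Probability inequalities for the sum of independent random variables,'' \textit{Journal of the American Statistical Association}, 57, 33--45.

\bibitem[Bourgain and Tzafriri(1987)]{bt} Bourgain, J. and Tzafriri, L. (1987), ``Invertibility of `large' submatrices with applications to the geometry of Banach spaces and harmonic analysis,'' \textit{Israel Journal of Mathematics}, 57, 137--224.

\bibitem[Calderbank and Kantor(1986)]{calderbankkantor} Calderbank, R. and Kantor, W. M. (1986), ``The geometry of two-weight codes,'' \textit{Bulletin of the London Mathematical Society}, 18, 97--122.

\bibitem[Cand\`es and Plan(2009)]{candesplan} Cand\`es, E. J. and Plan, Y. (2009), ``Near-ideal model selection by $\ell_1$ minimization,'' \textit{The Annals of Statistics}, 37, 2145--2177.

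\bibitem[Donoho and Tanner(2005)]{donohotanner} Donoho, D. L. and Tanner, J. (2005), ``Sparse nonnegative solution of underdetermined linear equations by linear programming,'' \textit{Proceedings of the National Academy of Sciences}, 102, 9446--9451.

\bibitem[Dossal et~al.(2012)]{dossal} Dossal, C., Chabanol, M.-L., Peyr\'e, G., and Fadili, J. (2012), ``Sharp support recovery from noisy random measurements by $\ell_1$-minimization,'' \textit{Applied and Computational Harmonic Analysis}, 33, 24--43.

\bibitem[Hirschfeld(1985)]{hirschfeld} Hirschfeld, J. W. P. (1985), \textit{Finite Projective Spaces of Three Dimensions}, Oxford University Press.

\bibitem[Hoeffding(1963)]{hoeffding} Hoeffding, W. (1963), ``Probability inequalities for sums of bounded random variables,'' \textit{Journal of the American Statistical Association}, 58, 13--30.

\bibitem[Jones et~al.(2020)]{jones} Jones, B., Lekivetz, R., Majumdar, D., Nachtsheim, C. J., and Stallrich, J. W. (2020), ``Construction, properties, and analysis of group-orthogonal supersaturated designs,'' \textit{Technometrics}, 62, 403--414.

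\bibitem[Sidel'nikov(1971)]{sidelnikov} Sidel'nikov, V. M. (1971), ``On mutual correlation of sequences,'' \textit{Soviet Mathematics Doklady}, 12, 197--201.

\bibitem[Singh and Stufken(2023)]{singh} Singh, R. and Stufken, J. (2023), ``Selection of two-level supersaturated designs for main effects models,'' \textit{Technometrics}, 65, 96--104.

\bibitem[Stallrich et~al.(2023)]{stallrich} Stallrich, J. W., Young, K., Weese, M. L., Smucker, B. J., and Edwards, D. J. (2023), ``An optimal design framework for lasso sign recovery,'' arXiv:2303.16843.

\bibitem[Tropp(2008)]{tropp08} Tropp, J. A. (2008), ``On the conditioning of random subdictionaries,'' \textit{Applied and Computational Harmonic Analysis}, 25, 1--24.

\bibitem[Tropp(2012)]{tropp12} Tropp, J. A. (2012), ``User-friendly tail bounds for sums of random matrices,'' \textit{Foundations of Computational Mathematics}, 12, 389--434.

\bibitem[Tsatsomeros(2000)]{tsat} Tsatsomeros, M. J. (2000), ``Principal pivot transforms: properties and applications,'' \textit{Linear Algebra and its Applications}, 307, 151--165.

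\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. (2018), \textit{High-Dimensional Probability}, Cambridge University Press.

\bibitem[Wainwright(2009)]{wainwright} Wainwright, M. J. (2009), ``Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (lasso),'' \textit{IEEE Transactions on Information Theory}, 55, 2183--2202.

\bibitem[Weese et~al.(2017)]{weese} Weese, M. L., Edwards, D. J., and Smucker, B. J. (2017), ``Powerful supersaturated designs when effect directions are known,'' \textit{Journal of Quality Technology}, 49, 265--277.

\bibitem[Welch(1974)]{welch} Welch, L. R. (1974), ``Lower bounds on the maximum cross correlation of signals,'' \textit{IEEE Transactions on Information Theory}, 20, 397--399.

\end{thebibliography}

\section{Proofs}\label{sec:proofs}

\subsection{Conventions and tools}

Because $\D$ is positive semidefinite, (I1) gives
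\begin{equation}\label{eq:basic}
\sum_iD_{ij}^2\le MR,\qquad \|\D_{\mathcal{U}\mathcal{T}}\|^2\le\|\D_{\mathcal U}\|\,\|\D_{\mathcal T}\|
\end{equation}
for all $j$ and all index sets $\mathcal U,\mathcal T$. Put $\tau_i=\sum_{l\in\cA\setminus\{i\}}D_{il}^2$.

We use two tail bounds. Let $Z$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, with $\|\E Z\|\le m$. The matrix Chernoff bound \citep{tropp12} gives
\begin{equation}\label{eq:chernoff}
P(\|Z\|\ge x)\le d\,(em/x)^{x/b}\qquad(x\ge m).
\end{equation}
If instead $Z$ is a sum of independent centered scalars bounded in absolute value by $b$, with variance at most $V$, then \citep{bennett}
\begin{equation}\label{eq:bennett}
P(|Z|\ge x)\le2\,(eV/(bx))^{x/b}.
\end{equation}

In the proofs of Lemmas~\ref{lem:cond} and~\ref{lem:linear}, $\cA$ contains each factor independently with probability $k/p$. An $O(\cdot)$ estimate holds \emph{overwhelmingly} if, for each fixed $m$, its constant can be chosen so that it fails with probability $O(p^{-m})$. An $o(\cdot)$ estimate holds overwhelmingly if every positive constant will do. Such estimates survive a union bound over the factors. They also survive conditioning on $|\cA|=k$, an event of probability at least $1/(p+1)$.

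We use decoupling as in \citet{bt} and \citet{tropp08}. Split $\cA$ into $\cA_1$ and $\cA_2$ by fair coin tosses. Given $\cA_1$, the other factors enter $\cA_2$ independently, with a common probability at most $k/p$. For elements $z_{il}$ of norm at most one in a normed space, let
\[
Z=\sum_{i,l\in\cA,\ i\ne l}z_{il},\qquad Z'=\sum_{i\in\cA_2,\ l\in\cA_1}z_{il}.
\]
Then $Z=4\E(Z'\,|\,\cA)$, so $\|Z\|\le4x+4p^2P(\|Z'\|>x\,|\,\cA)$. By Markov's inequality, an overwhelming bound $x$ for $\|Z'\|$ gives the overwhelming bound $4x+1/p$ for $\|Z\|$.

\subsection{Proof of Lemma~\ref{lem:common}}

The Sherman--Morrison formula gives
\[
\Cm_\cA^{-1}=\frac1{1-c}\Big(\D_\cA^{-1}-\frac{c\gamma}{1-c}\al\al^T\Big).
\]
The three identities follow on multiplying by $\one$ and by $\Cm_{j\cA}=c\one^T+(1-c)\D_{j\cA}$. \qed

\subsection{Proof of Lemma~\ref{lem:cond}}

We show that the estimate holds overwhelmingly. Note that $(k/p)\|\D\|=O(1/L)$, and apply \eqref{eq:chernoff} three times.

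First, $\tau_i$ has mean $O(1/L)$ and summands $O(1/L^2)$, so $\max_i\tau_i=O(1/L)$. Second, write $\D$ as the Gram matrix of unit vectors $\boldsymbol f_i$. Then $\|\D_{\cA_1}\|=\|\sum_{i\in\cA_1}\boldsymbol f_i\boldsymbol f_i^T\|$, and the mean of this sum has norm $O(1/L)$. Hence $\|\D_{\cA_1}\|=o(L)$.

Third, condition on a set $\cA_1$ satisfying these two bounds. The sum $\sum_{i\in\cA_2}\D_{\cA_1i}\D_{i\cA_1}$ has summands of norm $O(1/L)$. By \eqref{eq:basic}, its mean has norm at most $(k/p)\|\D\|\|\D_{\cA_1}\|=o(1)$. Thus $\|\D_{\cA_2\cA_1}\|=o(1)$ overwhelmingly, and decoupling finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:quadric}}

An elliptic quadric has $q^2+1$ projective points and contains no line. Its polar form is nondegenerate. For $z\ne0$, the plane $z^\perp$ meets it in one point if $Q(z)=0$ and in $q+1$ points otherwise \citep{hirschfeld}.

The sum of $\chi(\langle z,\cdot\rangle)$ over the nonzero multiples of $y$ is $q-1$ if $y\in z^\perp$ and $-1$ otherwise. Hence an off-diagonal entry of $n_0\D_0$ is $q-1-q^2$ for neighbors and $q-1$ for other pairs. This gives the first formula. The rows of $\X_0$ are distinct nontrivial characters of $\mathbb F_q^4$, so $n_0q^{-4}\D_0$ is a projection of rank $n_0$ that annihilates $\one$.

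If $x$ and $x'$ are neighbors of $0$ and of each other, then $Q$ vanishes on their span. They are therefore proportional, which leaves $q-2$ choices of $x'$ for each $x$. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}

The claim is trivial on the identity block. Fix a copy of $\D_0$ and a factor $j$ in it, and restrict all sets and vectors to this block. Here $q\asymp L$ and $k/p\asymp q^{-2}$.

By \eqref{eq:chernoff} and the proof of Lemma~\ref{lem:cond}, the following hold overwhelmingly: $|\cA|=O(q^2)$, every factor has $O(q)$ active neighbors, and $\|\D_\cA-\I\|=o(1)$. They pass to subsets of $\cA$, and they imply
\[
\max_i\sum_{l\in\cA}|D_{il}|=O(1),\qquad \max_i\tau_i=O(1/q).
\]
In particular $\ell_j=O(1)$. Since $\lv_\cA=(\D_\cA-\I)\one$, we have
\[
\al=\one-\lv_\cA+(\D_\cA-\I)\D_\cA^{-1}\lv_\cA.
\]
By Cauchy--Schwarz, it is enough to show that overwhelmingly
\begin{equation}\label{eq:two}
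\|\lv_\cA\|^2=O(q),\qquad \sum_{i\in\cA\setminus\{j\}}D_{ij}\ell_i=o(1).
\end{equation}
Both $\lv_\cA$ and the scalar in \eqref{eq:two} are sums over pairs of distinct active factors, so we may decouple them.

Condition on a set $\cA_1$ with the properties above and put $\y=\D_{\cdot\cA_1}\one$. Then $\|\y\|_\infty=O(1)$ and $\one^T\D_{\cA_1}\one=O(q^2)$. Lemma~\ref{lem:quadric} gives
\[
\one^T\y=0,\qquad \D_0\y=(q^4/n_0)\y,\qquad \|\y\|^2=O(q^3).
\]
The sum $\sum_{i\in\cA_2}y_i^2$ has bounded summands and mean $O(q)$, so it is overwhelmingly $O(q)$. This proves the first part of \eqref{eq:two}.

Let $\cN$ be the set of neighbors of $j$. Coordinate $j$ of the eigenvector equation shows that $\sum_{i\in\cN}y_i=O(q^2)$. Let $\z$ be $\y_\cN$ with its mean subtracted. Since $\z\perp\one$ and $\|\mathbf W_\cN\|\le q-2$, we have $\z^T\D_\cN\z\le2\|\z\|^2$. Therefore
\[
\|\z\|^2=\z^T\D_{\cN\cA_1}\one\le(\z^T\D_\cN\z)^{1/2}(\one^T\D_{\cA_1}\one)^{1/2}=O(q)\|\z\|.
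\]
It follows that $\|\y_\cN\|^2=O(q^2)$, and so $\sum_{i\ne j}D_{ij}^2y_i^2=O(1)$.

The sum $\sum_{i\in\cA_2\setminus\{j\}}D_{ij}y_i$ thus has variance $O(q^{-2})$ and summands $O(1/q)$. Its mean is $O(1/q)$, because
\[
\sum_{i\notin\cA_1\cup\{j\}}D_{ij}y_i=(\D_0\y)_j+O(1)=O(q).
\]
By \eqref{eq:bennett}, it exceeds any fixed $x>0$ in absolute value with probability $e^{-\Omega(q\log q)}$. This proves the second part of \eqref{eq:two}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\textbf{Part 1: Finite $r_0$.} In the two-level case, let $n$ denote the actual run size; this changes none of the limits. By Lemma~\ref{lem:quadric}, $\|\D\|\sim R$, $\mu\sim1/R$ and $\tr(\D^2)\sim pR$. With Lemma~\ref{lem:cond}, the design is incoherent and efficient.

Put $v_0=\lim1/(R\eps)=\kappa_1/r_0$. Then $v_0>v^*$, where $v^*$ is defined by \eqref{eq:kappa} at $r_0$. If $v_0\le1$, then $v^*<1$ and
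\[
\kappa_1w(v_0)=r_0v_0w(v_0)>r_0v^*w(v^*)=1.
\]
Whether or not $v_0\le1$, \eqref{eq:legendre} therefore provides constants $t,\eta>0$ with
\[
\kappa_1\{(1-2\eta)t-t^2\psi(-tv_0)\}>1.
\]

Sampling without replacement has no larger a moment generating function than sampling with replacement \citep[Theorem~4]{hoeffding}. Take $\theta=t/\eps$ and $j$ in a copy of $\D_0$. Since $\sum_{i\ne j}D_{ij}<0$,
\[
\log\E e^{\theta\ell_j}\le\frac kp\sum_{i\ne j}(e^{\theta D_{ij}}-1)
\le\frac kp\theta^2\sum_{i\ne j}D_{ij}^2\psi(\theta D_{ij})
=\frac{t^2\psi(-tv_0)+o(1)}{\eps}.
\]
The last step holds because the neighbors contribute $(1+o(1))R$ to $\sum_{i\ne j}D_{ij}^2$ and have $\theta D_{ij}\to-tv_0$, while the other factors contribute $O(1)$ and have $\theta D_{ij}\to0$. As $1/\eps\sim\kappa_1\log p$, Markov's inequality gives $P(\ell_j\ge1-2\eta)=o(1/p)$.

The sum in Lemma~\ref{lem:linear} is $t_j$ for inactive $j$ and $1-\alpha_j$ for active $j$. With probability tending to one, therefore,
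\[
\eta\le1-t_j=O(1)\quad(j\in\cI),\qquad \|\al\|_\infty=O(1),\qquad \one^T\al\sim k.
\]
Since $c\to0$ and $ck\to\infty$, Lemma~\ref{lem:common} gives $\gamma\sim1/(ck)$ and $|\Cm_{j\cA}\Cm_\cA^{-1}\one|\le1-\gamma\eta$.

Take $\lambda=3\eta^{-1}ck\sqrt{L/n}$. Each coordinate of $\boldsymbol g_2$ has variance at most one, and its mean lies at least $2\sqrt L$ inside the interval allowed by $I_\lambda$. Each coordinate of $\boldsymbol g_1$ has mean $O(\sqrt L)$ and variance at most $2$. Gaussian union bounds give $P(S_\lambda\cap I_\lambda)\to1$ when $C$ is large.

\textbf{Part 2: Random designs.} This part uses only $R\to\infty$ and $2<\kappa_1<\infty$. Let $\X$ have independent uniform $\pm1$ entries. By Hoeffding's inequality, with probability tending to one all column means and correlations are $O(\sqrt{L/n})$. Also $\|\X\|^2=O(p)$ \citep[Theorem~4.4.5]{vershynin}. So (I1) and (I2) hold with $c=0$, and Lemma~\ref{lem:cond} gives (I3).

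The variable $n^{-2}\|\X^T\X\|_F^2$ is at least $p^2/n$ and has mean $(1+o(1))p^2/n$. It is therefore $(1+o_P(1))p^2/n$. Centering cannot increase it and scaling changes it by a factor $1+o(1)$, so the design is efficient.

Condition on $\cA$ and the active columns, and put $\z=n^{-1/2}\F_\cA\al$. Then $\z\perp\one$, and $\|\z\|^2=\one^T\al=(1+o_P(1))k$. For an inactive column $\boldsymbol x_j$ we have $t_j=\boldsymbol x_j^T\z/\sqrt{nV_{jj}}$, and
\[
P(|\boldsymbol x_j^T\z|\ge x\sqrt n)\le2\exp\{-nx^2/(2\|\z\|^2)\}.
\]
As $\kappa_1>2$, there is $\eta>0$ with $\max_j|t_j|\le1-\eta$ with probability tending to one. The same bound applies to $t_i(\cA\setminus\{i\})$ for all $i\in\cA$. Hence $\alpha_i=\{1-t_i(\cA\setminus\{i\})\}(\D_\cA^{-1})_{ii}=O(1)$.

Finish as in Part 1 with $\lambda=3\eta^{-1}\sqrt{L/n}$. By Markov's inequality, the conclusion holds for a proportion $1-o(1)$ of the designs. \qed

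\subsection{Proof of Proposition~\ref{prop:tilt}}

We have $\rho R\sim\eps$, $\rho=n^{-o(1)}$ and, by (I2), $\mu^2=o(\eps)$. Put $B_*=\max B_{ij}$ and $H=R\max_j\sum_iB_{ij}^2$. In both cases $\max_j\sum_iB_{ij}|D_{ij}|=O(1)$. Moreover,
\begin{equation}\label{eq:types}
\begin{aligned}
&\text{(T1):}& RB_*&=O(\eps),& H&=O(1),& \textstyle\max_j\sum_iB_{ij}D_{ij}^2&=O(\eps);\\
&\text{(T2):}& RB_*&=O(\mu^2/\eps),& H&=O(\mu/\eps),& \textstyle\max_j\sum_iB_{ij}D_{ij}^2&=O(\mu).
\end{aligned}
\end{equation}

Call a set $\cA$ \emph{good} if $|\cA|\le k$, the eigenvalues of $\D_\cA$ lie in $[1/M,M]$, and $\max_i\tau_i\le\bar\tau$, where $\bar\tau\to0$ slowly enough. Subsets of good sets are good. Under independent sampling at rate $k/p$, \eqref{eq:chernoff} gives $P(\tau_i\ge x)\le(eM\eps/x)^{x/\mu^2}$, which is below every power of $1/p$ for fixed $x>0$. Conditioning on the size and using (I3), a uniform $k$-subset is good with probability $1-o(1)$.

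For the rest of the proof, under $P$ the factors receive independent Poisson counts of mean $\rho$, and $\cA$ is the set with nonzero counts. By \eqref{eq:rho} and Chebyshev's inequality, $0\le k-|\cA|\le2(kn)^{1/4}$ with probability $1-o(1)$. In that case, adding uniformly chosen factors extends $\cA$ to a uniform $k$-subset $\cA^+$. So $\cA$ is good with probability $1-o(1)$.

\medskip
\textbf{Part 1: A randomly placed alteration is undetectable.} Let $P_j$ give factor $i$ the mean $\rho+\Delta_{ij}$, and let $Z_j=dP_j/dP$. Under $P_j$, the mean of $\log Z_j$ is the second sum in \eqref{eq:tilt}, and its variance is $\sum_i(\rho+\Delta_{ij})\log^2(1+\Delta_{ij}/\rho)$. Uniformly in $x>0$,
\[
x\log^2x=O\big((x\log x-x+1)(1+\log^+x)\big).
\]
Since $\rho+\Delta_{ij}\le1$, the variance is $O(L\log(1/\rho))=o(L^2)$. Hence $Y_j=Z_j1\{Z_j\le n^{1-\eta/2}\}$ has $\E Y_j\to1$, uniformly in $j$.

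We have $\E Z_jZ_l=\exp\{(\Del^T\Del)_{jl}/\rho\}$. For each $j$, at most $\|\Del\|^4L^2/\rho^2=n^{o(1)}$ indices $l$ have $|(\Del^T\Del)_{jl}|>\rho/L$. For these we use $\E Y_jY_l\le n^{1-\eta/2}$. The average $\bar Y$ over $\cJ$ thus satisfies $\E\bar Y^2\le e^{1/L}+o(1)$, and so
\begin{equation}\label{eq:Y}
\E(\bar Y-1)^2\to0.
\end{equation}
In particular, the uniform mixture of the $P_j$ is within $o(1)$ of $P$ in total variation.

\medskip
\textbf{Part 2: An exact formula for the effect of the alteration.} Draw $\cA$ under $P$, and draw $j$ uniformly from $\cJ$, independently. Given these, change the status of each factor $i$ independently with probability
\[
\sigma_i=1-e^{-\Delta_{ij}^+}\quad(i\in\cI),\qquad
\sigma_i=\sigma_i^-:=\Big(1-\frac{1-e^{-\rho-\Delta_{ij}}}{1-e^{-\rho}}\Big)^+\quad(i\in\cA).
\]
Let $\cS$ be the set of changed factors and $\cA'$ the resulting set. Given $j$, the set $\cA'$ has the law induced by $P_j$. Put $\omega_i=1$ on $\cI$ and $\omega_i=1/\rho$ on $\cA$. By concavity of $1-e^{-x}$,
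\[
\sigma_i\le\omega_iB_{ij}.
\]
By Part 1, with probability $1-o(1)$ both $\cA$ and $\cA'$ are good and neither contains $j$. We work on this event, where $\sum_i\omega_i=O(p)$.

Let $\Gm=\D_\cA^{-1}$. Define the principal pivot transform \citep{tsat} and an offset by
\[
\N=\begin{pmatrix}\Gm&-\Gm\D_{\cA\cI}\\ \D_{\cI\cA}\Gm&\K\end{pmatrix},\qquad
\y=\begin{pmatrix}\Gm\one\\ \D_{\cI\cA}\Gm\one-\one\end{pmatrix}.
\]
For $\boldsymbol x\in\mathbb R^p$ and $\boldsymbol d=\D\boldsymbol x-\one$, the output $(\boldsymbol x_\cA,\boldsymbol d_\cI)$ equals $\y$ plus $\N$ applied to the input $(\boldsymbol d_\cA,\boldsymbol x_\cI)$. Take $\boldsymbol x=\D_{\cA'}^{-1}\one$ on $\cA'$ and zero elsewhere. The input is then supported on $\cS$ and the output vanishes on $\cS$.

Pivoting on $\cA'$ instead of $\cA$ exchanges inputs and outputs on $\cS$. So $\N_\cS$ is invertible, and its inverse is the $\cS$ block of the transform for $\cA'$. Since $\cS\subseteq\cA\cup\cA'$ and both sets are good, \eqref{eq:basic} gives $\|\N_\cS^{-1}\|=O(1)$. The input on $\cS$ is $-\N_\cS^{-1}\y_\cS$. Put $\xi_i=-y_i/N_{ii}$, and let $\N^\circ$ be $\N$ with its diagonal set to zero. Reading the output at $j$ gives
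\begin{equation}\label{eq:pivot}
t_j(\cA')=t_j(\cA)+\N_{j\cS}\xiv_\cS-\N_{j\cS}\N_\cS^{-1}\N^\circ_\cS\xiv_\cS.
\end{equation}

\medskip
\textbf{Part 3: Estimates that involve only $\cA$.} For a fixed vector $\boldsymbol s$, computing the mean and variance of each coordinate gives
\begin{equation}\label{eq:fixed}
\E\|(\D_\cA-\I)\boldsymbol s_\cA\|^2\le(\rho^2MR+\rho^3M^2R^2)\|\boldsymbol s\|^2=O(\rho\eps)\|\boldsymbol s\|^2.
\end{equation}
Similarly $\E\sum_i\omega_i\tau_i=O(\eps p)$.

On a good set, \eqref{eq:basic} and $\boldsymbol0\preceq\K\preceq\D_\cI$ give $\|\N_{\cI\cA}\|^2=\|\N_{\cA\cI}\|^2=O(R)$ and $\|\K\|\le MR$. Each column of $\K$ has squared norm at most $MR$. Using $\Gm-\I=-\Gm(\D_\cA-\I)$, we obtain, uniformly in $l$,
\begin{equation}\label{eq:cols}
N_{ll}=1+o(1),\qquad \sum_{i\ne l}\omega_iN_{il}^2=O(R+\tau_l/\rho).
\end{equation}

Let $z_i=1$ on $\cI$ and $z_i=-1$ on $\cA$. We have $\sum_{i\in\cI}t_i^2=O(Rk)=O(\eps p)$, so $t_j(\cA)=o_P(1)$. Also $\|\Gm\one-\one\|^2=O_P(\rho\eps p)$ by \eqref{eq:fixed}. Together these give $\sum_i\omega_i(y_i+z_i)^2=O_P(\eps p)$. Combining this with \eqref{eq:cols}, $\tau_l\le1$ and $\xi_l^2\le3+3(y_l+z_l)^2$, we get
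\begin{equation}\label{eq:xi}
\sum_i\omega_i(\xi_i-z_i)^2=o_P(p),\qquad \sum_{i\ne l}\omega_i\omega_lN_{il}^2\xi_l^2=O_P(pR).
\end{equation}

Finally, $\D_\cI-\K$ has rank at most $k$ and norm at most $MR$, while
\[
\|\D_{\cI\cA}(\Gm-\I)\|_F^2=O\Big(R\sum_{i\in\cA}\tau_i\Big)=O_P(R\rho\eps p).
\]
Hence
\begin{equation}\label{eq:ND}
\sum_{j\in\cI}\sum_i\omega_i(N_{ji}-D_{ji})^2=O_P(pR\eps).
\end{equation}

\medskip
\textbf{Part 4: The alteration makes $t_j$ exceed one.} Each bound below is obtained by taking the expectation over $j$ and $\cS$ given a good $\cA$, and then applying Markov's inequality. Since $|\cJ|\ge\eta p$, the average over $j$ of a nonnegative quantity is at most $O(1/p)$ times its sum.

For the linear term, Cauchy--Schwarz, \eqref{eq:xi} and \eqref{eq:ND} give
\[
\frac1p\sum_{j\in\cI}\sum_i\omega_iB_{ij}\big(|N_{ji}-D_{ji}||\xi_i|+|D_{ji}||\xi_i-z_i|\big)=O_P(\sqrt{H\eps})+o_P(1)=o_P(1).
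\]
Thus $\N_{j\cS}\xiv_\cS=\sum_{i\in\cS}z_iD_{ij}+o_P(1)$. Given $j$ alone, the last sum has independent terms. Its mean is $\sum_i\Delta_{ij}D_{ij}+o(1)$ and its variance is at most $\sum_iB_{ij}D_{ij}^2=o(1)$. Therefore
\begin{equation}\label{eq:lin}
\N_{j\cS}\xiv_\cS\ge1+\eta-o_P(1).
\end{equation}

We turn to the remainder in \eqref{eq:pivot}. By \eqref{eq:types} and \eqref{eq:ND},
\begin{equation}\label{eq:row}
\|\N_{j\cS}\|^2=O_P(\eps)\ \text{ under (T1)},\qquad \|\N_{j\cS}\|^2=O_P(\mu)\ \text{ under (T2)}.
\end{equation}
Put $m_l=\sigma_l\xi_l$. Independence of the changes gives
\begin{equation}\label{eq:resid}
\E\big(\|\N^\circ_\cS\xiv_\cS\|^2\,\big|\,\cA,j\big)\le\sum_{i\ne l}\sigma_i\sigma_lN_{il}^2\xi_l^2+\sum_i\sigma_i(\N^\circ\boldsymbol m)_i^2.
\end{equation}
Since $\sum_jB_{ij}B_{lj}\le H/R$, the first sum is $O_P(H)$ by \eqref{eq:xi}. In the same way,
\[
\|\boldsymbol m_\cI\|^2=O_P(H/R),\qquad \|\boldsymbol m_\cA\|^2=O_P(H/\eps).
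\]

Under (T2), $\sigma_i=0$ on $\cA$. The second sum in \eqref{eq:resid} is then $O(B_*R^2\|\boldsymbol m_\cI\|^2)=O_P(H)$. With \eqref{eq:row}, the squared remainder is $O_P(\mu H)=O_P(\mu^2/\eps)=o_P(1)$.

Under (T1), the terms with $i\in\cI$ contribute $O(B_*)(R^2\|\boldsymbol m_\cI\|^2+R\|\boldsymbol m_\cA\|^2)=O_P(1)$. Those with $i\in\cA$ contribute at most
\[
O(R)\|\boldsymbol m_\cI\|^2+2\|\N^\circ_\cA\boldsymbol m_\cA\|^2=O_P(1)+2\|\N^\circ_\cA\boldsymbol m_\cA\|^2.
\]
Three estimates control the last term. By \eqref{eq:cols}, $\|\N_\cA^\circ-(\Gm-\I)\|=o(1)$. By \eqref{eq:xi}, $\|\boldsymbol m_\cA+\boldsymbol\sigma^-_\cA\|^2=o_P(1/\eps)$. The vector $\boldsymbol\sigma^-$ depends only on $j$ and has squared norm $O(1/(R\rho^2))$, so \eqref{eq:fixed} gives $\|(\Gm-\I)\boldsymbol\sigma^-_\cA\|^2=O_P(1)$. Hence \eqref{eq:resid} is $o_P(1/\eps)$. With \eqref{eq:row}, the remainder is again $o_P(1)$.

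It now follows from \eqref{eq:pivot} and \eqref{eq:lin} that $t_j(\cA')\ge1+\eta/2$ with probability $1-o(1)$.

\medskip
\textbf{Part 5: Failure of the lasso.} Let $E_j$ be the event that $\cA$ is good, $j\notin\cA$ and $t_j(\cA)\ge1+\eta/2$. Part 4 shows that the average of $P_j(E_j^c)$ over $\cJ$ tends to zero. So does the average of $\E(Y_j1_{E_j^c})$. By \eqref{eq:Y}, with $P$-probability $1-o(1)$ we have $\sum_{j\in\cJ}Y_j1_{E_j}\ge|\cJ|/2$. Since $Y_j\le n^{1-\eta/2}$, the number of events $E_j$ that occur tends to infinity in probability.

Fix an integer $m$, and choose $m$ such indices $j$ as a function of $\cA$. Now let $\cS=\cA^+\setminus\cA$ and $\al^+=\D_{\cA^+}^{-1}\one$. With probability $1-o(1)$ the set $\cA^+$ is good and contains none of the chosen indices. The input--output relation of Part 2 gives
\[
t_j(\cA^+)-t_j(\cA)=\K_{j\cS}\al^+_\cS.
\]
Given $\cA$, the mean of $\|\K_{j\cS}\|^2$ is $O(|\cS|/n)$. Given a good $\cA^+$ and $|\cS|$, the set $\cS$ is uniform in $\cA^+$, so the mean of $\|\al_\cS^+\|^2$ is at most $M^2|\cS|$. The difference is therefore $O_P((kn)^{1/4}/\sqrt n)=o_P(1)$. Thus, with probability $1-o(1)$, the uniform support $\cA^+$ is good and has $m$ inactive factors with $t_j>1$.

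On such a support, Lemma~\ref{lem:common} shows that $I_\lambda$ requires the corresponding $m$ coordinates of $\boldsymbol g_2$ to fall below their means. Goodness gives
\[
K_{jl}=D_{jl}+o(1),\qquad |t_j|\le M\sqrt{k\bar\tau},\qquad \frac{c\gamma}{1-c}\le\frac1{\one^T\al^+}\le\frac Mk.
\]
The covariance matrix of these coordinates, divided by $1-c$, therefore tends to $\I_m$ uniformly. So $P(I_\lambda)\le2^{-m}+o(1)$, with a bound that does not depend on $\lambda$ or $\beta$. As $m$ is arbitrary, the proposition follows. \qed

\subsection{Proof of Lemma~\ref{lem:calc}}

For (ii), suppose $b<a^2$ and put $t'=at$. Since $\psi$ is increasing, the hypothesis gives $\nu a\le t'-t'^2\psi(-t'b^+/a^2)$. Now apply \eqref{eq:legendre}.

For (i), put $s=\nu/t\in(0,1)$ and $y=-tb/a$. The hypothesis becomes $\nu a\psi(y)\le s(1-s)$, and $\nu a-\frac23\nu^2b=\nu a(1+\frac23sy)$. We may assume $1+\frac23sy>0$, and it suffices to prove
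\begin{equation}\label{eq:calc}
s(1-s)(1+\tfrac23sy)\le\tfrac12\psi(y).
\end{equation}

Suppose $y\ge-9/4$ and write $s=\frac12+d$. Since $|\frac14-\frac d2-d^2|\le\frac5{16}$ for $|d|\le\frac12$, the left side of \eqref{eq:calc} is
\[
\frac14+\frac y{12}-d^2+\frac{2yd}3\Big(\frac14-\frac d2-d^2\Big)\le\frac14+\frac y{12}+\frac{25}{2304}y^2.
\]
The exponential is at least its Taylor polynomial of degree five, so
\[
\frac{\psi(y)}2\ge\frac14+\frac y{12}+\Big(\frac1{48}+\frac y{240}\Big)y^2\ge\frac14+\frac y{12}+\frac{11}{960}y^2.
\]
As $11/960>25/2304$, \eqref{eq:calc} holds.

Suppose instead that $y=-z<-9/4$. By the inequality of arithmetic and geometric means, the left side is at most
\[
s\Big(1-\frac s2\Big(1+\frac{2z}3\Big)\Big)^2\le\frac8{27+18z}.
\]
This is at most $(z-1)/(2z^2)\le\psi(-z)/2$, because $2z^2+9z-27\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to prove the conclusion along a further subsequence of any subsequence. In every case $\eps L\ge1/(2(1-\delta))$. We may therefore assume
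\[
\eps L\to\nu_0\in(\tfrac12,\infty],\qquad v:=\frac1{R\eps}\to v_0\in[0,\infty],
\]
and that $r\le1$ throughout or $r\ge1$ throughout. Note that $\eps L=1/(rv)$.

Fix $\nu\in(\frac12,\nu_0)$, which Part 3 will specify in terms of $\nu_0$ and $v_0$ only. Then fix a small $\eta>0$. Finally, take a constant $U\ge1$ so large that $\log(1+5x^2/\eta)\le x/8$ for all $x\ge U$. Call an off-diagonal entry \emph{large} if $D_{ij}>U\eps$.

\medskip
\textbf{Part 1: Large positive correlations.} Give each large pair $\{i,j\}$ the weight $D_{ij}^3$. Let $\Gamma$ be a maximal graph of large pairs in which all weighted degrees $m_j$ are at most $2R\eps$.

Suppose $\sum_jm_j\ge\eta pR\eps$ along a subsequence. Then $\cJ=\{j:m_j\ge\eta R\eps/2\}$ has at least $\eta p/4$ members. For $\{i,j\}\in\Gamma$ put
\[
\Delta_{ij}=\frac{2D_{ij}^2}{m_j}\quad(j\in\cJ),\qquad B_{ij}=\frac{4D_{ij}^2}{\eta R\eps},
\]
and set the other entries to zero. Condition (T2) holds. The row and column sums of $(B_{ij})$ are $O(1/\eps)$, so $\|\Del\|=O(L)$.

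The first sum in \eqref{eq:tilt} equals $2$. Since $\Delta_{ij}/\rho\le5(D_{ij}/\eps)^2/\eta$, the second is at most
\[
\sum_i\Delta_{ij}\log(1+\Delta_{ij}/\rho)\le\sum_i\frac{\Delta_{ij}D_{ij}}{8\eps}=\frac1{4\eps}\le\frac L2.
\]
Proposition~\ref{prop:tilt} finishes this case.

We may now assume $\sum_jm_j<\eta pR\eps$. The set $\mathcal Z=\{j:m_j\ge R\eps\}$ has at most $\eta p$ members. Since $\mu^3\le R\eps$, maximality puts every large pair disjoint from $\mathcal Z$ in $\Gamma$. Obtain $\bar\D$ from $\D$ by setting to zero the diagonal, the rows and columns in $\mathcal Z$, and all large entries. By \eqref{eq:basic}, and by \eqref{eq:moments} applied off $\mathcal Z$,
\begin{equation}\label{eq:trim}
\sum_{i,j}(D_{ij}^2-\bar D_{ij}^2)\le p+(2M+1)\eta pR,\qquad \sum_{i,j}\bar D_{ij}^3\ge-p-\eta pR\eps.
\end{equation}

\medskip
\textbf{Part 2: Exponential alterations.} Define
\[
\Lambda_j(\theta)=\rho\sum_i\big(e^{\theta\bar D_{ij}}-1-\theta\bar D_{ij}\big).
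\]
Call $j$ \emph{exposed} if $\Lambda_j(\theta)\ge(1+2\eta)\theta-\nu/\eps$ for all $\theta\ge0$. For such $j$, the function $(1+\eta)\theta-\Lambda_j(\theta)$ vanishes at zero, has positive slope there, and is at most $\nu/\eps-\eta\theta$. It therefore has a maximizer $\theta_j\in(0,\nu/(\eta\eps)]$.

Put $\Delta_{ij}=\rho(e^{\theta_j\bar D_{ij}}-1)$. For small $\eta$, the two sums in \eqref{eq:tilt} are
\[
\Lambda_j'(\theta_j)=1+\eta,\qquad \theta_j\Lambda_j'(\theta_j)-\Lambda_j(\theta_j)\le\nu/\eps\le(1-\eta)L.
\]
Because $\theta_j\bar D_{ij}\le\nu U/\eta$, condition (T1) holds. Also, for distinct $i,j\notin\mathcal Z$,
\[
\Delta_{ij}=\rho\theta_jD_{ij}+O(\rho D_{ij}^2/\eps^2),
\]
where the error term absorbs the deleted large entries. The other entries of $\Del$ vanish. The matrix of leading terms has norm $O(1)$ by (I1), and the error terms have absolute row and column sums $O(1/\eps)$. So $\|\Del\|=O(L)$.

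If a positive fraction of the factors is exposed along a subsequence, Proposition~\ref{prop:tilt} finishes the proof. It remains to exclude the possibility that only $o(p)$ factors are exposed.

\medskip
\textbf{Part 3: Many factors are exposed.} Put
\[
a_j=\frac{\rho\sum_i\bar D_{ij}^2}{\eps(1+2\eta)^2},\qquad b_j=-\frac{\rho\sum_i\bar D_{ij}^3}{\eps^2(1+2\eta)^3}.
\]
By \eqref{eq:moments} and \eqref{eq:trim}, their averages over all $p$ factors satisfy
\begin{equation}\label{eq:avg}
\bar a\ge1-O(\eta)-o(1),\qquad \bar b\le v_0+\eta+o(1),
\end{equation}
where the constant in $O(\eta)$ depends only on $M$.

If $j$ is not exposed, choose $\theta$ violating the defining inequality and put $t=(1+2\eta)\eps\theta$. When $a_j>0$, Jensen's inequality for $\psi$, with weights proportional to $\bar D_{ij}^2$, gives
\[
a_jt^2\psi(-tb_j/a_j)\le\eps\Lambda_j(\theta)<t-\nu.
\]
So $(a_j,b_j)$ satisfies both conclusions of Lemma~\ref{lem:calc}. They are trivial when $a_j=0$.

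Suppose only $o(p)$ factors are exposed. Every factor has $0\le a_j\le2M$ and $b_j\ge-2MU$, so the exposed factors affect each averaged inequality below by $o(1)$. We reach a contradiction for small $\eta$ in each case.

\emph{Case (c).} Here $|b_j|\le2M\mu/\eps=o(1)$ uniformly. Averaging Lemma~\ref{lem:calc}(i) gives $\nu(1-O(\eta))\le\frac12$, whereas $\nu>\frac12$.

\emph{Case (b) with $r\ge1$.} The hypothesis reads
\[
\eps L-\tfrac23(\eps L)^2v\ge\frac1{2(1-\delta)}.
\]
We can therefore choose $\nu$ with $\nu-\frac23\nu^2v_0>\frac12$. Indeed, take $\nu$ close to $\nu_0$ if $\nu_0<\infty$; otherwise $v_0=0$ and we take $\nu=1$. Averaging Lemma~\ref{lem:calc}(i) contradicts \eqref{eq:avg}.

\emph{Case (b) with $r\le1$.} Here $v_0<1$ and $\nu_0>\frac32$. Take $\nu=\frac32$. We claim that each unexposed factor has $b_j\ge2a_j-1$. This is clear if $b_j\ge a_j^2$. Otherwise Lemma~\ref{lem:calc}(ii) gives $a_j\le\frac23$, and then (i) gives $b_j\ge a_j-\frac13\ge2a_j-1$. Averaging gives $v_0\ge1-O(\eta)$, a contradiction.

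\emph{Case (a).} The hypothesis gives $v\le(1-\delta)v^*$, and hence
\[
\eps L=\frac1{rv}\ge\frac{v^*w(v^*)}v\ge\frac{w(v)}{1-\delta}.
\]
So $v_0<1$ and $w(v_0)<\nu_0$. Choose $v_1\in(v_0,1)$ and $\nu$ with $w(v_1)<\nu<\nu_0$. Then choose $a_0\in(0,1)$ with $a_0\nu>w(v_1)$ and $a_0^2v_1>v_0$.

By Lemma~\ref{lem:calc}(ii), an unexposed factor with $a_j\ge a_0$ has $b_j\ge a_0^2v_1$. By (i), every unexposed factor has $b_j\ge-3$. Every unexposed factor thus satisfies
\begin{equation}\label{eq:final}
b_j\ge a_0^2v_1-\frac{4(1-a_j)^+}{1-a_0}.
\end{equation}

Let $d_1,\dots,d_n$ be the $n$ largest eigenvalues of $\D$; the others vanish. Efficiency gives $\sum_i(d_i-R)^2=\tr(\D^2)-pR=o(pR)$. The absolute diagonal sum of a symmetric matrix is at most the sum of its absolute eigenvalues. Applying this to $\D^2-R\D$ and using Cauchy--Schwarz,
\[
\sum_j\Big|\sum_iD_{ij}^2-R\Big|\le\sum_id_i|d_i-R|=o(pR).
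\]
With \eqref{eq:trim}, this shows that the average of $(1-a_j)^+$ is $O(\eta)+o(1)$. Since $a_0^2v_1>v_0$, averaging \eqref{eq:final} contradicts \eqref{eq:avg}. \qed

\subsection{Proof of Corollary~\ref{cor:compare}}

Every design has $\|\Cm-\I\|_F^2\ge p^2/n-p$. Both designs are efficient, and the quadric design has $\|c\J\|_F=cp=o(p/\sqrt n)$. So both attain this bound asymptotically. Theorem~\ref{thm:upper} applies to the quadric design. The random design is incoherent with $\mu=O(\sqrt{L/n})$, by the first paragraph of Part 2 of the proof of Theorem~\ref{thm:upper}, which does not use $\kappa_1>2$. Theorem~\ref{thm:lower}(c) applies to it. \qed

\end{document}
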